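\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Conditional lower bounds and a nearly matching approximation scheme for segmented isotonic regression with several responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotone curve with at most $K$ steps can be fitted to $I$ observations by least squares in polynomial time. This paper determines how far that result extends when $d$ responses must be fitted by monotone curves with common breakpoints. If $d$ is part of the input, the problem is NP-hard, although dropping either monotonicity or the limit on the steps makes it polynomial. Under the Exponential Time Hypothesis (ETH), the error cannot be approximated within $1+\varepsilon$ in time $2^{O(\varepsilon^{-1+\delta})}$ times a polynomial, for any $\delta>0$. We nearly match this bound with a deterministic scheme for arbitrary rational data that takes time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}$ times a polynomial. We also show that the best exponent of $I$ for exact algorithms is $\Theta(d)$ as a function of $d$ under ETH, and $K-1$ for fixed $K\ge3$ under the Strong ETH. Finally, the greedy ratio $1-1/e$ for the explained sum of squares is optimal unless $\mathrm P=\mathrm{NP}$. Our algorithms do not impose a minimum step length.
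\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the least-squares fit of several non-increasing step curves that must share their breakpoints. The case of one curve is treated by \citet{bucarey}, who use it to estimate the bid of a pool of electricity consumers from price and consumption records. For $I$ observations and at most $K$ steps, they obtain an exact $\mathcal O(KI^3)$ shortest-path algorithm, and they close by proposing a multivariate extension. We consider the extension in which each observation carries $d$ responses. It arises when the consumption of several groups, or in several hours, has to be described on one common list of price levels. Models with several covariates are not considered here.

The two relaxations from which \citet{bucarey} derive their bounds remain easy for every $d$. Without the limit on the steps, the problem splits into $d$ isotonic regressions. Without monotonicity, it is a shortest-path problem with at most $K$ arcs. We show that the two constraints together make it NP-hard. Table~\ref{tab} lists four lower bounds and the algorithms that meet or nearly meet them. The first row is our main result.

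\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{llll}
\hline
Task & Achieved & Excluded & Assumption\\
\hline
Error within $1+\varepsilon$ & $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}N^{O(1)}$ & $N^{O(\varepsilon^{-1+\delta})}$ & ETH\\
Exact, parameter $d$ & $O(dKI^{2d+1})$ & $\varphi(d)I^{o(d)}$ & ETH\\
Exact, fixed $K\ge3$ & $O(dI^{K-1})$ & $d^{O(1)}I^{K-1-\delta}$ & Strong ETH\\
Explained sum of squares & ratio $1-1/e$ & ratio $1-1/e+\delta$ & $\mathrm P\ne\mathrm{NP}$\\
\hline
\end{tabular}
\caption{Results. Here $N$ is the input length, $\delta>0$ is any constant and $\varphi$ is any computable function. The last row refers to polynomial time.}
\label{tab}
\end{table}

The work draws on three lines of research.
\begin{description}
\item[\textbf{Statistical regression}.] For one response, \citet{haiminen} observed that an optimal fit can be formed by merging blocks of the unrestricted isotonic fit. \citet{hardwick} used this to reach time $O(KI)$. Segmentation without monotonicity goes back to \citet{fisher}. Breakpoints shared by several signals, again without monotonicity, are studied by \citet{bleakley} for step functions and by \citet{narulaxie} and \citet{narula} for piecewise linear functions. We know of no earlier hardness result or approximation scheme that combines shared breakpoints with monotonicity.

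\item[\textbf{Facility location}.] It is well known that isotonic regression decomposes over the level sets of the fitted curve; see, e.g., \citet{jordan}. We use this idea to write our problem as a $p$-median problem. The costs are not metric, and they need not increase with the distance along the line. The ratio $1-1/e$ and its optimality then come from \citet{nemhauser} and \citet{feige}.

\item[\textbf{Optimal approximation schemes}.] The use of nearly linear probabilistically checkable proofs to bound the dependence on $\varepsilon$ is due to \citet{marx}. Our scheme uses shifted dissections in the manner of \citet{baker} and \citet{arora}. Its new ingredient is a coarse-to-fine search that inspects about $1/\varepsilon$ cells per scale. The search may pick a wrong breakpoint, but it does so only for a short interval of levels, which makes the total loss of second order.
\end{description}

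Section~\ref{s:def} states the problem. Section~\ref{s:exact} gives the reformulation and an exact algorithm. The lower bounds are proved in Section~\ref{s:lower}, and the approximation scheme is developed in Section~\ref{s:scheme}. Section~\ref{s:conc} concludes.

\section{Problem definition}\label{s:def}

We are given prices $\hat p_1<\dots<\hat p_I$, with $I\ge2$, response vectors $x^1,\dots,x^d\in\mathbb Q^I$ and an integer $K\le I$. Only the order of the prices matters. A \emph{cut} is an integer $t\in\{0,\dots,I\}$, which separates the first $t$ observations from the others. The indices \emph{between} two cuts $s\le t$ are those $i$ with $s<i\le t$.

Throughout, $T$ is a set of cuts containing $0$ and $I$. Let $\mathcal F_T$ be the cone of vectors $f\in\mathbb R^I$ with $f_1\ge\dots\ge f_I$ and $f_t=f_{t+1}$ for $t\notin T$. Put
\[
F_r(T)=\min_{f\in\mathcal F_T}\|x^r-f\|^2,\qquad F(T)=\sum_{r=1}^dF_r(T).
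\]
The multi-response least-squares problem is
\[
\text{(MLSP)}\qquad \min\{F(T):|T|\le K+1\}.
\]
For $d=1$ it is the problem LSP of \citet{bucarey}, without their optional minimum step length. The \emph{explained sum of squares} is $G(T)=F(\{0,I\})-F(T)$. Adding a constant to a response changes neither $F$ nor $G$.

We use two standard hypotheses \citep{ipz}. ETH is equivalent to the statement that 3-SAT with $M$ clauses cannot be solved in time $2^{o(M)}$. The Strong ETH (SETH) implies that, for every $\delta>0$, CNF-SAT with $\nu$ variables cannot be solved in time $2^{(1-\delta)\nu}$ times a polynomial.

\section{Exact solution}\label{s:exact}

\subsection{Properties and problem reformulation}

Fix $T$ and one response $x=x^r$, and let $S(t)=\sum_{i\le t}x_i$. Let $C$ be the least concave majorant of the points $(t,S(t))$, $t\in T$. The projection $f$ of $x$ onto $\mathcal F_T$ is given by $f_i=C(i)-C(i-1)$ \citep[Ch.~1]{barlow}. Write $\rho=x-f$, and let $y$ be the projection obtained when all cuts are allowed. Since these are projections onto nested convex cones,
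\begin{equation}\label{e:proj}
F_r(T)=\|\rho\|^2=\|x\|^2-\|f\|^2,\qquad \|y-f\|^2\le F_r(T).
\end{equation}

A \emph{client} is a pair $(r,\theta)$ with $\theta\in\mathbb R$. Its cost at the cut $t$ is
\[
g_\theta(t)=\max_{0\le s\le I}\{S(s)-\theta s\}-(S(t)-\theta t)\ \ge0 .
\]
Its \emph{home} is the cut $h=|\{i:y_i>\theta\}|$. We also put $t^*=|\{i:f_i>\theta\}|$.

\begin{lemma}\label{l:median}
We have $g_\theta(h)=0$, the cut $t^*$ belongs to $T$ and minimizes $g_\theta$ over $T$, and
\[
F_r(T)=\|x-y\|^2+2\int_{\mathbb R}\min_{t\in T}g_\theta(t)\,d\theta .
\]
\end{lemma}

\begin{proof}
The maximum of $C(t)-\theta t$ is $\sum_i(f_i-\theta)_+$. It is attained at $t^*$, which is a vertex of $C$, so $t^*\in T$ and $C(t^*)=S(t^*)$. The same argument applies to $y$ and $h$. Hence
\[
\min_{t\in T}g_\theta(t)=\sum_i(y_i-\theta)_+-\sum_i(f_i-\theta)_+ .
\]
As $\sum_iy_i=\sum_if_i$, twice the integral of this expression is $\|y\|^2-\|f\|^2$. Now apply \eqref{e:proj} to $f$ and to $y$.
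\end{proof}

\begin{corollary}\label{c:greedy}
Adding $K-1$ cuts greedily to $\{0,I\}$ attains at least $1-1/e$ times the largest feasible value of $G$.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:median}, $G$ is a non-decreasing submodular function of $T\setminus\{0,I\}$ that vanishes on the empty set. The bound is that of \citet{nemhauser}.
\end{proof}

For later use, let $R=C-S$, and let $E(t)$ be the sum of $|f_i-\theta|$ over the indices between $t$ and $t^*$. Then
\begin{equation}\label{e:split}
g_\theta(t)-g_\theta(t^*)=E(t)+R(t).
\end{equation}
The two terms have the following properties.
\begin{itemize}
\item[(P1)] $E$ is convex and non-negative, vanishes at $t^*$, and is affine between consecutive cuts of $T$.
\item[(P2)] $R\ge0$ on $T$, and $|R(s)-R(t)|$ is at most the sum of $|\rho_i|$ over the indices between $s$ and $t$.
\end{itemize}

\subsection{Dynamic programming for few responses}

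When $d>1$, a response may pool blocks that another response keeps apart. We therefore follow one path per response in the graph of \citet{bucarey}. For $d=1$ this gives their bound.

\begin{prop}\label{p:exact}
MLSP can be solved with $O(dKI^{2d+1})$ arithmetic operations. For fixed $K\ge2$, it can also be solved with $O(dI^{K-1})$ operations.
\end{prop}

\begin{proof}
The vertices of $C$ form a path from $0$ to $I$ whose arcs are blocks with decreasing averages. The error is the sum of the squared deviations within these blocks. Conversely, any $d$ such paths that together visit at most $K-1$ inner cuts give a feasible fit.

We process $t=1,\dots,I-1$ in order. A label records the number of inner cuts used so far and, for each response, the arc covering observation $t$. For one response, a transition at $t$ is specified by the nearest path vertices $t'<t<t''$ and by whether the path visits $t$. This leaves at most $2t(I-t)\le I^2$ choices. There are thus $O(KI^{2d+1})$ transitions, each evaluated in $O(d)$ operations from prefix sums.

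For the second bound, enumerate $T$ and compute each majorant in $O(K)$ operations.
\end{proof}

\section{Lower bounds}\label{s:lower}

We specify each response through its partial sums $S$, with $S(0)=S(I)=0$. By \eqref{e:proj}, its contribution to $G(T)$ is then $\|f\|^2$.

\subsection{Encoding a coverage problem}

Let $A_1,\dots,A_n\subseteq\{1,\dots,d\}$, let $L>n$ be an integer and put $I=2L$. For response $r$, set $S(L+v)=1$ whenever $r\in A_v$, and $S=0$ at all other cuts. After adding the constant $1$, all data lie in $\{0,1,2\}$. Let $\operatorname{cov}(T)$ be the size of the union of the sets $A_v$ with $L+v\in T$.

\begin{lemma}\label{l:cover}
For this instance, $F(\{0,I\})\le2\sum_v|A_v|$ and
\[
\frac{2}{L}\operatorname{cov}(T)\le G(T)\le\frac{2}{L-n}\operatorname{cov}(T).
\]
\end{lemma}

\begin{proof}
Each cut with $S=1$ creates at most two increments $\pm1$, which gives the first claim. If $r$ is not covered, its majorant is zero. Otherwise, let $s\le t$ be the first and last cuts of $T$ at which $S=1$. The majorant has slopes $1/s$, $0$ and $-1/(2L-t)$, so $\|f\|^2=1/s+1/(2L-t)$. Since $L<s\le t\le L+n$, this number lies between $2/L$ and $2/(L-n)$.
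\end{proof}

We need the nearly linear PCP theorem of \citet{dinur}, combined with the linear-size reduction to bounded occurrences of \citet{py}. Together they provide constants $\eta>0$ and $\beta\in\mathbb N$ and a polynomial-time map with the following properties. A 3-CNF formula with $M$ clauses is sent to one with $M'\le M(\log M)^{O(1)}$ clauses, in which each variable occurs between $1$ and $\beta$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\eta M'$ of the new clauses.

\begin{thm}\label{t:lower}
Let $0<\delta<1$, and let $d$ be part of the input. The following statements hold even for data in $\{0,1,2\}$.
\begin{enumerate}
\item Under ETH, no algorithm finds a $(1+\varepsilon)$-approximate solution of MLSP for every $\varepsilon\in(0,1/2]$ in time $(dI)^{O(\varepsilon^{-1+\delta})}$.
\item Under SETH, for every fixed $K\ge3$, no algorithm solves MLSP in time $d^{O(1)}I^{K-1-\delta}$.
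\item MLSP is NP-hard. Unless $\mathrm P=\mathrm{NP}$, the largest feasible value of $G$ cannot be approximated within $1-1/e+\delta$ in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
1. Apply the map above, and let $\nu\le3M'$ be the number of variables. The elements are the clauses together with $\beta$ private elements per variable, so $d=M'+\beta\nu$. Each literal gives a set, consisting of its clauses and the private elements of its variable. Thus $n=2\nu$. Let $K=\nu+1$.

A satisfying assignment covers every element. Suppose that none exists, and choose at most $\nu$ literals. If $j$ variables have no chosen literal, at most $j$ have both. Dropping one literal of each of the latter uncovers at most $j\beta$ clauses and leaves a partial assignment. Hence the original choice misses at least $\eta M'-j\beta$ clauses, as well as $j\beta$ private elements. In total it misses at least $\eta M'\ge\eta'd$ elements, where $\eta'=\eta/(1+3\beta)$.

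Take $L=\lceil2/\eta'\rceil n$. By Lemma~\ref{l:cover}, the maximum of $G$ is at least $2d/L$ in the satisfiable case and at most $(1-\eta'/2)\,2d/L$ otherwise. The difference is bounded below by a positive constant, whereas $F\le F(\{0,I\})=O(M')$. An approximation with a suitable $\varepsilon=\Theta(1/M')$ therefore separates the cases. Since $d,I=O(M')$, it would take time $2^{O(M'^{1-\delta}\log M')}=2^{o(M)}$.

2. We split the variables as in \citet{patrascu}. Divide the $\nu$ variables of a CNF formula evenly into $k=K-1$ groups. The elements are the clauses and the groups. Each assignment of a group gives a set, consisting of that group and the clauses it satisfies. Then $n\le k2^{\lceil\nu/k\rceil}$, and $k$ sets cover everything if and only if the formula is satisfiable.

For $L=(d+1)n$ we have $2(d-1)/(L-n)<2d/L$. The optimal value of MLSP thus decides satisfiability. As $I=2^{\nu/k}d^{O(1)}$, the stated running time contradicts SETH.

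3. Unless $\mathrm P=\mathrm{NP}$, maximum coverage by $k$ sets has no polynomial-time approximation with a constant ratio above $1-1/e$ \citep{feige}. Take $K=k+1$ and $L=\lceil2/\delta\rceil n$. By Lemma~\ref{l:cover}, a ratio $\alpha$ for $G$ gives a ratio $\alpha(1-\delta/2)$ for coverage. NP-hardness follows from set cover with the choice of $L$ made in part 2.
\end{proof}

\subsection{Dependence on the number of responses}

The next construction uses few responses. Consecutive breakpoints pass information to each other through the average of the block that they enclose.

\begin{thm}\label{t:d}
Under ETH, there is no computable function $\varphi$ such that MLSP can be solved in time $\varphi(d)I^{o(d)}$, even for integer data in $[0,I]$.
\end{thm}

\begin{proof}
Under ETH, the existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $\varphi(k)n^{o(k)}$ \citep{chen}. Take $k\ge3$ and a graph on $\{1,\dots,n\}$ with at least one edge. Constants in this proof may depend on $k$.

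By the four-square theorem, each vertex $v$ is the first entry of a vector in $\mathbb Z^5$ of norm $n$, which we find by enumeration. Appending its negative gives distinct vectors $\psi(v)\in\mathbb Z^{10}$ with $\|\psi(v)\|^2=2n^2$ whose entries sum to zero.

Let $K=\binom k2+1$ and $I=KL$. The integers $M>2n$ and $L\ge2n^2$ are chosen below. Identify the pairs $\alpha<\alpha'$ in $\{1,\dots,k\}$ with \emph{stations} $\gamma=1,\dots,K-1$. If $(v,v')$ is the $j$th ordered pair of adjacent vertices, we say that the cut $\gamma L+j$ belongs to station $\gamma$ and assigns $v$ to $\alpha$ and $v'$ to $\alpha'$.

There are $d=10k$ responses $(\alpha,c)$, with $c=1,\dots,10$. If $\gamma$ is the $i$th station involving $\alpha$, then at each of its cuts we put
\[
S=M\gamma(K-\gamma)+(-1)^i\psi_c(v),
\]
where $v$ is the vertex that the cut assigns to $\alpha$. At all other cuts $S=0$. Inner cuts with $S=0$ do not affect the majorant and will be ignored.

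By the computation in Lemma~\ref{l:median}, the integral of the squared slope of the majorant equals
\[
2\int\Big(\max_{t\in T}\{S(t)-\theta t\}-\max\{0,-\theta I\}\Big)d\theta .
\]
This formula remains valid when the points $(t,S(t))$ are displaced. In all the cases below, the integrand vanishes unless $|\theta|=O(M/L)$.

First move every chosen point of station $\gamma$ horizontally to $\gamma L$. This changes $L\,G(T)$ by $O(M^2n^2/L)$; call the new value $G'(T)$. Next delete the terms $\psi_c(v)$. This changes $G'(T)$ by $O(Mn)$; call the result $G''(T)$.

An arc from $\gamma$ to $\gamma'$ contributes $M^2(\gamma'-\gamma)(K-\gamma-\gamma')^2$ to $G''$. Hence $G''/M^2$ is an integer. By strict concavity of $\gamma(K-\gamma)$, it is maximal exactly when every station is used. Let $M$ be a large multiple of $n$. Then $G'$ is at least $1$ smaller on any set that misses a station than on any set that uses them all.

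A feasible set that uses all stations has exactly one cut in each. Since $M>2n$, all its moved points of positive height are vertices of the majorants. Expand the squared slopes and sum over $c$. The terms linear in $\psi$ cancel, and $\|\psi(v)+\psi(v')\|^2=8n^2-\|\psi(v)-\psi(v')\|^2$. Therefore
\[
G'(T)=\Gamma-\sum_{\alpha}\sum_{\gamma<\gamma'}\frac{\|\psi(v)-\psi(v')\|^2}{\gamma'-\gamma},
\]
where $\Gamma$ is computable and independent of $T$. The inner sum runs over consecutive stations involving $\alpha$, and $v,v'$ are the vertices that they assign to $\alpha$.

The double sum vanishes exactly when every $\alpha$ receives a single vertex, and these vertices then form a clique. So $\max G'=\Gamma$ if there is a $k$-clique, and $\max G'\le\Gamma-1/K$ otherwise. If $L$ is a large multiple of $n^4$, then $|LG-G'|<1/(2K)$ and the data can be shifted into $[0,I]$. We have reduced $k$-clique to MLSP with $d=10k$ and $I=O(n^4)$.
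\end{proof}

\section{A nearly optimal approximation scheme}\label{s:scheme}

We now show that the exponent of $1/\varepsilon$ in Theorem~\ref{t:lower} cannot be raised.

\begin{thm}\label{t:scheme}
There is a deterministic algorithm that, given an instance of MLSP of length $N$ and $\varepsilon\in(0,1/2]$, returns a fit with at most $K$ steps whose error is at most $1+\varepsilon$ times the optimum. It runs in time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}N^{O(1)}$.
\end{thm}

We replace the minimum in Lemma~\ref{l:median} by the outcome of a search that reads little information about $T$. We then bound the resulting error in both directions and minimize the modified objective exactly.

\subsection{A coarse-to-fine search}

Let $\Lambda=\lceil\log_2I\rceil+1$. Integers $m\ge q\ge1$, with $m$ even, will be chosen at the end. Fix a \emph{shift} $a\in\{0,\dots,2^{\Lambda+q}-1\}$. The \emph{cells} of level $\ell\ge0$ are the real intervals
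\[
[\,j2^{\ell-1}-a,\ (j+1)2^{\ell-1}-a\,),\qquad j\in\mathbb Z .
\]
A cell is \emph{occupied} if it meets $T$. Let $T_\ell$ be the set of cuts whose level-$\ell$ cell is occupied or adjacent to an occupied cell of that level. Then
\begin{equation}\label{e:blur}
\dist(s,T)\le2^{\ell-1}\ \Longrightarrow\ s\in T_\ell\ \Longrightarrow\ \dist(s,T)<2^\ell .
\end{equation}
In particular, $T=T_0\subseteq T_1\subseteq\cdots$, and $T_{\Lambda-1}$ contains every cut.

The \emph{starting level} of a client is the least $b$ with $h\in T_b$. Put $b'=\max\{b-q,0\}$ and $s_b=h$. With
\[
W_\ell=\{s:|s-s_\ell|\le m2^\ell\},
\]
the search computes, for $\ell=b,b-1,\dots,b'+1$,
\[
s_{\ell-1}=\text{the smallest minimizer of }g_\theta\text{ over }T_{\ell-1}\cap W_\ell .
\]
By \eqref{e:blur}, this set contains a cut of $T$, so the search is well defined. Its outcome is $\tilde s=s_{b'}$, which need not belong to $T$. Summing a geometric series gives
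\begin{equation}\label{e:drift}
|s-s_\ell|<2m2^\ell\qquad\text{for all }s\in W_j,\ b'\le j\le\ell .
\end{equation}

A client with $h\in T$ has $b=0$ and $g_\theta(\tilde s)=g_\theta(t^*)=0$. For any other client, its \emph{scale} is the integer $k$ with $2^k\le\dist(h,T)<2^{k+1}$. The scale does not depend on the shift, and \eqref{e:blur} gives $b\in\{k+1,k+2\}$.

In the next two subsections, $T$, the shift and the response are fixed.

\subsection{Bounding the underestimate}

The following lemma converts local bounds for single clients into a bound in terms of the error.

\begin{lemma}\label{l:avg}
Let $v\in\mathbb R^I$, $\eta>0$ and $\kappa\in\mathbb N$. Suppose that a function $X(\theta)$ vanishes when $h\in T$. Suppose also that each client of scale $k$ satisfies $X(\theta)\le\sum_{i\in J}|v_i|$ for some set $J$ of at most $\eta2^k$ indices in $(h-\kappa2^k,h+\kappa2^k]$. Then
\[
\int X\,d\theta\le\Lambda\sqrt{6\eta(2\kappa+1)F_r(T)}\ \|v\| .
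\]
\end{lemma}

\begin{proof}
Fix $k$. For each multiple $z$ of $2^k$, let $\Delta_z$ be the measure of the clients of scale $k$ with home in $[z,z+2^k)$. If $\Delta_z>0$, let $h_1\le h_2$ be the extreme homes of these clients. Then $\Delta_z\le y_{h_1}-y_{h_2+1}$.

No cut of $T$ lies strictly between $h_1-2^k$ and $h_2+2^k$, so $f$ is constant on the indices between these two cuts. On the first $2^k$ of them $y\ge y_{h_1}$, and on the last $2^k$ of them $y\le y_{h_2+1}$. They therefore contribute at least $2^k\Delta_z^2/2$ to $\|y-f\|^2$. Each index is used for at most three values of $z$. By \eqref{e:proj},
\[
\sum_z2^k\Delta_z^2\le6F_r(T).
\]

Let $n_z$ be the norm of $v$ on $(z-\kappa2^k,z+(\kappa+1)2^k]$, so that $\sum_zn_z^2\le(2\kappa+1)\|v\|^2$. By the Cauchy--Schwarz inequality, the clients of scale $k$ contribute at most
\[
\sum_z\Delta_z\sqrt{\eta2^k}\,n_z\le\sqrt{6\eta(2\kappa+1)F_r(T)}\ \|v\| .
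\]
There are at most $\Lambda$ scales.
\end{proof}

Let $t^\circ$ be the cut of $T$ nearest to $h$, the smaller one in case of a tie. A few clients will be sent to $t^\circ$ instead of $\tilde s$, so we bound that cost as well.

\begin{lemma}\label{l:under}
We have
\begin{align}
\int\big(g_\theta(t^*)-g_\theta(\tilde s)\big)_+d\theta&\le21\Lambda\sqrt{m2^{-q}}\,F_r(T),\label{e:under}\\
\int g_\theta(t^\circ)\,d\theta&\le22\Lambda F_r(T).\label{e:near}
\end{align}
\end{lemma}

\begin{proof}
If $b'=0$, then $\tilde s\in T$ and the first integrand is zero. Otherwise, some $t\in T$ satisfies $|t-\tilde s|<2^{b-q}\le2^{k+2-q}$. By \eqref{e:split}, (P1) and (P2), the integrand is at most the sum of $|\rho_i|$ between $t$ and $\tilde s$. By \eqref{e:drift}, both cuts are within $8m2^k$ of $h$. Lemma~\ref{l:avg} with $v=\rho$, $\eta=2^{2-q}$ and $\kappa=8m$ gives \eqref{e:under}.

For \eqref{e:near}, let $D=|t^\circ-h|\ge1$. The vector $f$ has a constant value $u$ on $(h-D,h+D]$. If $t^\circ>h$, then
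\[
g_\theta(t^\circ)=D(\theta-u)-\sum_{h<i\le h+D}\rho_i\le\sum_{h-D<i\le h}(y_i-f_i)-\sum_{h<i\le h+D}\rho_i,
\]
because $\theta<y_i$ for $i\le h$. The case $t^\circ<h$ is symmetric. Apply Lemma~\ref{l:avg} with $v_i=|y_i-f_i|+|\rho_i|$, $\eta=4$ and $\kappa=2$, noting that $\|v\|\le2\sqrt{F_r(T)}$.
\end{proof}

\subsection{Bounding the overestimate}

The next estimate determines the running time. Its leading term decreases as $1/m$, where a first-order estimate would give only $1/\sqrt m$.

\begin{lemma}\label{l:over}
There is an absolute constant $c_0$ such that
\[
\int\big(g_\theta(\tilde s)-g_\theta(t^*)\big)_+d\theta\le c_0\,\frac qm\Big(1+\frac\Lambda m\Big)F_r(T).
\]
\end{lemma}

\begin{proof}
Put $X_j=g_\theta(s_j)-g_\theta(t^*)$. We have $X_b\le0$, and $X_{j-1}\le0$ whenever $t^*\in W_j$. A client therefore contributes only if $t^*\notin W_\ell$ for some $\ell\in[b',b]$. Take the largest such $\ell$. Then $X_\ell\le0$.

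Let $w=m2^{\ell-1}$, and let $z$ be the multiple of $w$ with $s_\ell\in[z,z+w)$. We call $B=(\ell,z)$ the \emph{type} of the client. Extend $\rho$ by zero to $\mathbb Z$. Among the sets of $2^\ell$ consecutive integers in $(z-4w,z+5w]$, let $J_B$ maximize $\sum_{i\in J}|\rho_i|$, and call the maximum $\sigma_B$.

By \eqref{e:drift}, all $W_j$ with $j\le\ell$ lie in $(z-4w,z+5w)$. For cuts $s,t$ in this range, (P2) gives
\begin{equation}\label{e:R}
|R(s)-R(t)|\le\lceil|s-t|2^{-\ell}\rceil\,\sigma_B .
\end{equation}
Each $s_j$ is within $2^j$ of $T$, where $R\ge0$. Hence $R(s_j)\ge-\sigma_B$ and
\begin{equation}\label{e:E}
E(s_j)\le X_j+\sigma_B\qquad(b'\le j\le\ell).
\end{equation}

\emph{The clients of type $B$ have measure at most $2\sigma_B/w$.} By \eqref{e:E}, $E(s_\ell)\le\sigma_B$. If $t^*>s_\ell+2w$, the indices in $(z+w,z+2w]$ lie between $s_\ell$ and $t^*$. Therefore
\[
0\le w(f_{z+2w}-\theta)\le E(s_\ell)\le\sigma_B .
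\]
If $t^*<s_\ell-2w$, the indices in $(z-w,z]$ give $0\le w(\theta-f_{z-w+1})\le\sigma_B$ in the same way. So $\theta$ lies in one of two intervals of length $\sigma_B/w$ determined by $B$.

\emph{Each client of type $B$ has $X_{b'}\le11q\sigma_B$.} Let $b'<j\le\ell$. Let $t^+$ be the first cut of $T$ met when moving from $s_j$ towards $t^*$, with $t^+=s_j$ if $s_j\in T$.

Suppose that $|t^+-s_j|\le q2^j$. Then $t^+\in W_j$, and $E(t^+)\le E(s_j)$ by (P1). By \eqref{e:split} and \eqref{e:R},
\[
X_{j-1}\le X_j+(1+q2^{j-\ell})\sigma_B .
\]
Suppose instead that $|t^+-s_j|>q2^j$. Then the nearest cut $t^-\in T$ on the other side of $s_j$ satisfies $|t^--s_j|<2^j$. Since $E$ is affine between $t^-$ and $t^+$ and $E(t^+)\ge0$, we have $E(t^-)\le(1+1/q)E(s_j)$. By \eqref{e:R} and \eqref{e:E},
\[
X_{j-1}\le X_j+(X_j+\sigma_B)/q+\sigma_B .
\]
In both cases, $X_{j-1}\le(1+1/q)(X_j)_++(2+q2^{j-\ell})\sigma_B$. There are at most $q$ steps and $X_\ell\le0$. Thus $X_{b'}\le(1+1/q)^q\,4q\sigma_B\le11q\sigma_B$.

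\emph{Summation over the types.} Let $\mu_B=\sigma_B/2^\ell$ be the average of $|\rho|$ on $J_B$. By the two claims, the integral is at most
\begin{equation}\label{e:types}
\frac{44q}{m}\sum_B|J_B|\,\mu_B^2 .
\end{equation}
We bound this sum by the usual proof of the Carleson embedding inequality. Let $U$ be a finite interval of integers. A level $\ell$ has at most $|U|/w+10$ types with $J_B\subseteq U$, and it has none if $2^\ell>|U|$. Hence
\[
\sum_{B:\,J_B\subseteq U}|J_B|\le A|U|,\qquad A=20+2\Lambda/m .
\]
Let $\rho^*_i$ be the largest average of $|\rho|$ over an interval of integers containing $i$. If $\mu_B>\lambda>0$, then $J_B$ lies in one of the maximal intervals of the finite set $\{\rho^*>\lambda\}$. It follows that
\[
\sum_B|J_B|\mu_B^2=\int_0^\infty2\lambda\sum_{B:\,\mu_B>\lambda}|J_B|\,d\lambda\le A\int_0^\infty2\lambda\,|\{\rho^*>\lambda\}|\,d\lambda=A\|\rho^*\|^2 .
\]
The maximal inequality of \citet{hl} states that $\|\rho^*\|\le c\|\rho\|$ in $\ell^2(\mathbb Z)$, with an absolute constant $c$. Substituting in \eqref{e:types} completes the proof.
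\end{proof}

\subsection{Dynamic programming solution approach}

A client with $b\ge1$ is \emph{exposed} if the interval $[h-3m2^b,h+3m2^b]$ is not contained in a single cell of level $b+q$. We charge $g_\theta(t^\circ)$ to exposed clients and $g_\theta(\tilde s)$ to all others. Let $\tilde F_a(T)$ be the expression for $F(T)$ given by Lemma~\ref{l:median}, with each minimum replaced by this charge.

\begin{prop}\label{p:dp}
For each shift $a$, the function $\tilde F_a$ can be minimized subject to $|T|\le K+1$ in time $2^{O(mq)}N^{O(1)}$.
\end{prop}

\begin{proof}
For each response, the $O(I^2)$ block averages divide the $\theta$-axis into intervals. On each of them, the home and the order of the costs $g_\theta(t)$ are fixed, and these costs are affine in $\theta$. All integrals below can therefore be computed exactly in polynomial time.

\emph{Exposed clients.} Let $t<t'$ be consecutive in $T$. If $t<h<t'$, the values $b$ and $t^\circ$ are determined by $h,t,t'$. The total charge of the exposed clients with such homes is thus an arc cost $\omega(t,t')$.

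\emph{Other clients.} Give each cell a bit that records whether it is occupied. For $1\le b<\Lambda$ and a cell $P$ of level $b'$, let $\phi_{b,P}$ be the total charge of the unexposed clients with starting level $b$ and $\tilde s\in P$. The \emph{scope} of $\phi_{b,P}$ consists of the cells that
\begin{itemize}
\item have a level $\ell\in[b',b]$,
\item are at distance at most $7m2^\ell$ from $P$, and
\item lie in the ancestor of $P$ of level $b+q$.
\end{itemize}

These clients read only bits in the scope, both to verify $h\in T_b\setminus T_{b-1}$ and to run the search. Indeed, a cell read at level $\ell<b$ lies within $2^\ell$ of a point of $W_{\ell+1}$, and that point is within $6m2^\ell$ of $\tilde s$ by \eqref{e:drift}. A cell read at level $b$ lies within $2^b$ of $h$, and $|h-\tilde s|<2m2^b$. All these cells lie in $[h-3m2^b,h+3m2^b]$, and so in the required ancestor.

We can thus evaluate $\phi_{b,P}$ from its scope. We simulate every client from level $b$ and discard it if it is exposed, needs a bit outside the scope, has another starting level or does not finish in $P$. Up to an additive constant and a factor $2$, $\tilde F_a$ is the sum of the arc costs and the terms $\phi_{b,P}$.

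\emph{Shared bits.} The cell $[-a,2^{\Lambda+q+1}-a)$ contains all cuts. Its subcells form a binary tree with $O(2^{\Lambda+q})$ nodes. Say that a node $c$ is \emph{attached} to a node $P$ if $c=P$ or $c$ is in the scope of some $\phi_{b,P}$. Only $O(mq)$ cells are attached to any $P$. For a node $Q$, let $\partial Q$ be the set of cells attached both to some $P\subseteq Q$ and to some $P'\not\subseteq Q$.

We claim that $|\partial Q|=O(mq)$. Let $Q$ have level $j$, and let $c\in\partial Q$ have level $\ell$. Attachment to $P$ gives $\ell\le j+q$. The ancestor of $c$ of level $\ell+2q$ contains both $P$ and $P'$. It meets $Q$ without being contained in $Q$, so $\ell+2q>j$. Finally, $c$ is within $O(m2^\ell)$ of a point in $Q$ and of a point outside $Q$, and hence of an endpoint of $Q$. This leaves $O(m)$ cells on each of $3q$ levels.

\emph{Recursion.} A label at $Q$ consists of the bits of $\partial Q$, the number $|T\cap Q|$, and the first and last cuts of $T\cap Q$, if any. Its value is the least sum of the terms $\phi_{b,P}$ with $P\subseteq Q$ and of the arc costs inside $Q$. The minimum is taken over $T\cap Q$ and over the bits of all cells attached to nodes contained in $Q$. We require that these agree with the label and that the bit of every cell contained in $Q$ is correct.

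A leaf contains at most one cut, which is optional unless it is $0$ or $I$. For a node $Q$ with children $Q'$ and $Q''$, enumerate a label of each child and the bits of the cells attached to $Q$. These data include every bit of $\partial Q$ and every bit common to two of the three parts. Keep the combinations that agree on common bits and give $Q$ its correct bit. Add the values of the two labels, the terms $\phi_{b,Q}$ and, if both children are occupied, the cost of the arc joining them.

Each node takes time $2^{O(mq)}N^{O(1)}$. At the root all bits are correct, and we select the best label with at most $K+1$ cuts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:scheme}]
Choose
\[
q=\lceil c_2\log_2(\Lambda/\varepsilon)\rceil,\qquad m=2\Big\lceil c_1\big(q/\varepsilon+\sqrt{q\Lambda/\varepsilon}\big)\Big\rceil .
\]
If the absolute constant $c_1$, and then $c_2$, is large enough, we have $m\ge q$, and each of
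\[
c_0\frac qm\Big(1+\frac\Lambda m\Big),\qquad21\Lambda\sqrt{m2^{-q}},\qquad528\Lambda m2^{-q}
\]
is at most $\varepsilon/16$. The algorithm minimizes $\tilde F_a(T)$ over all shifts and all feasible $T$. It returns the projections of the responses onto $\mathcal F_T$ for the best pair found.

Exposed clients are charged at least their true cost. By \eqref{e:under},
\[
\tilde F_a(T)\ge(1-\varepsilon/8)F(T)\qquad\text{for all }a\text{ and }T .
\]
Now let $T^*$ be optimal and let $a$ be uniformly random. For fixed $h$ and $b$, the interval $[h-3m2^b,h+3m2^b]$ is split at level $b+q$ with probability at most $12m2^{-q}$. A client has at most two possible starting levels, so it is exposed with probability at most $24m2^{-q}$. Since $t^\circ$ does not depend on $a$, Lemma~\ref{l:over} and \eqref{e:near} give
\[
\mathbb E\,\tilde F_a(T^*)\le(1+\varepsilon/4)F(T^*).
\]
The approximation ratio is therefore at most $(1+\varepsilon/4)/(1-\varepsilon/8)\le1+\varepsilon$.

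There are $2^{\Lambda+q}$ shifts, so Proposition~\ref{p:dp} bounds the total time by $2^{O(mq)}N^{O(1)}$. Moreover,
\[
mq=O\big(q^2/\varepsilon+\sqrt{q^3\Lambda/\varepsilon}\big)=O(q^3/\varepsilon+\Lambda).
\]
If $\Lambda\le\varepsilon^{-2}$, then $q=O(\log(1/\varepsilon))$. Otherwise, $q^3/\varepsilon=O(\sqrt\Lambda\log^3\Lambda)=O(\Lambda)$. In both cases $mq=O(\varepsilon^{-1}\log^3(1/\varepsilon)+\log I)$, which gives the stated time.
\end{proof}

\section{Conclusions}\label{s:conc}

Exact segmented isotonic regression extends in polynomial time to any fixed number of responses with common breakpoints. Under ETH, however, the degree of the polynomial must grow linearly with that number. When the number of responses is unrestricted and $K\ge3$ is fixed, enumerating the breakpoints has the optimal exponent under SETH. The error can nevertheless be approximated to any accuracy without using extra steps, and under ETH the optimal dependence on the accuracy is $2^{(1/\varepsilon)^{1\pm o(1)}}$.

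These are worst-case results. The polynomial factor in Theorem~\ref{t:scheme} has a large degree, and we have not tested the scheme numerically. The lower bounds also apply when a minimum step length is part of the input, since that length may be zero. Whether the approximation scheme extends to that constraint remains open.

\end{document}
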